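# Bits per Measurement in the Convex Recovery of Finite Alphabet Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vector $f$ whose $N$ entries belong to a fixed real alphabet of $p$ letters is to be recovered from $n$ noiseless random measurements $y=Af$, by minimizing a convex function subject to $Ax=y$. We ask how many bits per measurement can be conveyed when the set of signals and the convex function are both designed freely, before $A$ is drawn. Suppose that $n/\ln^2N\to\infty$. If the same design must work for every generic random matrix, the largest rate is exactly $2\log_2(1+\sqrt{p-1})$ and is attained by linear programming. In this setting, we also find the exponential number of recoverable signals for every limit of $n/N$ in $(0,1)$. If the design need only work for Gaussian matrices, the rate is still bounded by a constant depending on the alphabet alone. For equally spaced letters, it exceeds the previous value by less than $2.89$ bits. This bound follows from a Kraft inequality for statistical dimensions. The exact Gaussian constant remains open.

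## I. INTRODUCTION

Linear systems with fewer equations than unknowns, and with unknowns taken from a finite alphabet, arise whenever a receiver has fewer sensors than there are digital sources. Convex relaxation is a standard way to solve them. For two letters, a linear program succeeds once $n/N$ exceeds $1/2$ [2], [3]. This holds for every *generic* random matrix, because it rests on Wendel's distribution-free formula [4]. For $p$ letters, Aïssa-El-Bey, Pastor, Aziz Sbaï and Fadlallah [1] introduced a regularization-based method and a transform-based method. They located the transition of the latter, for uniformly drawn signals, at $n/N=(p-1)/p$. This value, first put forward as a conjecture, also follows from the face counts of [3]. Thresholds of related programs for sparse finite alphabet signals are computed in [5], [6].

At its threshold, the transform-based method extracts $\frac{p}{p-1}\log_2p$ bits from each measurement. In the present paper, we ask how far this rate can be raised by coding the signals and by using any convex objective, however expensive. Information theory imposes no limit, since a single Gaussian measurement determines $f$ almost surely. For integer alphabets, lattice reduction even finds it efficiently [7]. We show that convexity does impose a limit, provided that the objective is chosen before the matrix and that $\ln^2N=o(n)$.

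For designs valid for all generic matrices, the limit is
$$C_p=2\log_2\big(1+\sqrt{p-1}\big)\quad\text{bits per measurement},$$
whatever the values of the letters (Theorem IV.1). The transform-based method attains it when the letters are used with suitable frequencies. For designs tailored to Gaussian matrices, the limit is finite for every alphabet, and lies between $C_p$ and $C_p+2.89$ for equally spaced letters (Theorem IV.3).

The closest converse results are those of Celentano and Montanari [8], extended to rotationally invariant matrices in [9]. They bound the error of large classes of convex penalties when $n$ and $N$ are proportional and the signal model is specified by the law of one coordinate. Our bounds allow arbitrary codebooks and all convex objectives, and they do not deteriorate when $n/N\to0$. For binary signals, they also provide a converse to the measurement bound of [10] for vertex-transitive polytopes.

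## II. PROBLEM STATEMENT

The alphabet is $\mathcal F=\{\alpha_1<\dots<\alpha_p\}$ with $p\ge2$. Its letters $\alpha_1,\alpha_p$ are called *extreme* and the others *interior*. We always assume $1\le n<N$. We write $\|\cdot\|$ for the Euclidean norm, $x_I$ for the restriction of $x$ to the index set $I$, and $H$ for the binary entropy in nats.

**Definition II.1: Generic random matrices.** An $n\times N$ random matrix is *generic* if its columns are independent random vectors with symmetric laws, any $n$ of which almost surely span $\mathbb R^n$. It is *Gaussian* if its entries are independent standard normal variables.

This is the notion used in [1], [2], with the independence needed for Wendel's formula made explicit. Gaussian matrices are generic.

Given a convex function $R:\mathbb R^N\to\mathbb R\cup\{+\infty\}$, consider
$$(P_R):\qquad \arg\min_x R(x)\quad\text{subject to}\quad Ax=Af .$$
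We say that $R$ *recovers* $f$ if $R(f)<\infty$ and $f$ is the only solution.

Both methods of [1] have this form. The regularization-based one uses $R(x)=\sum_j\|x-\alpha_j1_N\|_1$. The transform-based one uses
$$R(x)=\min\{\|u\|_1:\ B_\alpha u=x,\ B_1u=1_N\},\tag{1}$$
where $B_\alpha=I_N\otimes(\alpha_1,\dots,\alpha_p)$ and $B_1=I_N\otimes(1,\dots,1)$. The function (1) equals $N$ on the box $[\alpha_1,\alpha_p]^N$ and exceeds $N$ elsewhere. It therefore recovers $f\in\mathcal F^N$ exactly when $f$ is the only feasible point of the box.

**Definition II.2: Number of recoverable signals.** Fix $\varepsilon\in(0,1)$. We denote by $M_{\rm gen}$ the largest size of a set $X\subset\mathcal F^N$ for which there is a convex $R$ with the following property: for every generic $n\times N$ matrix, each $f\in X$ is recovered with probability at least $\varepsilon$. We define $M_{\rm G}$ in the same way, with the Gaussian matrix only.

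Clearly $M_{\rm gen}\le M_{\rm G}$. The corresponding rates, in bits per measurement, are $n^{-1}\log_2M_{\rm gen}$ and $n^{-1}\log_2M_{\rm G}$.

## III. A NECESSARY CONDITION FOR RECOVERY

Fix a convex $R$ and put $S=\{x\in\mathcal F^N:R(x)<\infty\}$, which we may assume nonempty. For $f\in S$, set
$$S_f=\{x\in S:R(x)\le R(f)\},\qquad T_f=\operatorname{cone}(S_f-f),$$
where $\operatorname{cone}$ denotes the set of non-negative combinations. If $R$ recovers $f$, then
$$\ker A\cap T_f=\{0\}.\tag{2}$$
Indeed, if $w\ne0$ belongs to this intersection, then $f+tw$ lies in the convex hull of $S_f$ for some $t>0$. This point is feasible and its objective value is at most $R(f)$.

Let $\Pi_T$ be the projection onto a closed convex cone $T\subset\mathbb R^N$, and let $g$ be a standard normal vector. The *statistical dimension* of $T$ is [11]
$$\delta(T)=\mathbb E\|\Pi_Tg\|^2=\mathbb E\max_{w\in T}\big(2\langle g,w\rangle-\|w\|^2\big).\tag{3}$$

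**Proposition III.1** *Let $G$ be an $n\times N$ Gaussian matrix. If $\ker G\cap T=\{0\}$ with probability at least $\varepsilon$, then*
$$\delta(T)\le n_\varepsilon:=\big(\sqrt n+2\sqrt{\ln(1/\varepsilon)}\big)^2 .$$

*Proof:* Write $\delta=\delta(T)$ and suppose $\delta>n$. Let $Z$ be the integer random variable whose law is given by the conic intrinsic volumes of $T$. The Crofton formula and the interlacing inequality [11, Sec. 5] give $\mathbb P(\ker G\cap T=\{0\})\le\mathbb P(Z\le n)$. For a subspace this is immediate, since $Z=\dim T$. By [12, Sec. 4], $\mathbb P(Z\le\delta-u)\le e^{-u^2/(4\delta)}$ for $0\le u\le\delta$. Hence $\delta-n\le2\sqrt{\delta\ln(1/\varepsilon)}$. Dividing by $\sqrt\delta+\sqrt n$ gives the result. ∎

## IV. LIMITS OF CONVEX RECOVERY

### A. Generic random matrices

We put
$$z=\frac1{1+\sqrt{p-1}},\qquad a(b)=2b+(p-2)b^2 .$$
Then $a(z)=1$, and $a(b)\ge1$ for $b\in[z,1]$.

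For $f\in S$ and an index set $I$, let $\prod_i[l_i,u_i]$ be the smallest box containing $\{x\in S_f:x_I=f_I\}$, and set
$$c_f(i,I)=\mathbf 1\{l_i<f_i\}+\mathbf 1\{f_i<u_i\}.$$
This counts the directions in which coordinate $i$ can still move once the coordinates in $I$ are known. It does not increase when $I$ grows. For a permutation $\pi$ of the coordinates, put $I_k=\{\pi(1),\dots,\pi(k)\}$ and
$$\ell_f(\pi)=\sum_{k=0}^{N-1}c_f(\pi(k+1),I_k).$$

**Proposition IV.1** *If $R$ recovers $f$ with probability at least $\varepsilon$ for every generic matrix, then $\ell_f(\pi)\le2n_\varepsilon$ for every $\pi$.*

*Proof:* For $t>0$, let $D_t$ be the diagonal matrix with entry $t^k$ in position $\pi(k+1)$. If $G$ is Gaussian, then $GD_t$ is generic. By (2) and Proposition III.1, $\delta(D_tT_f)\le n_\varepsilon$.

Let $e_1,\dots,e_N$ be the standard basis. If $x\in S_f$ agrees with $f$ on $I_k$, then
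$$t^{-k}D_t(x-f)\longrightarrow(x-f)_{\pi(k+1)}\,e_{\pi(k+1)}\qquad(t\to0).$$
Let $O$ be the cone generated by all these limits. It is a product whose factor in position $\pi(k+1)$ is a point, a half-line or a line, according as $c_f(\pi(k+1),I_k)$ is $0$, $1$ or $2$. Thus $\delta(O)=\ell_f(\pi)/2$.

Every element of $O$ is a limit of elements of $D_tT_f$. Formula (3) and Fatou's lemma therefore give $\delta(O)\le\liminf_{t\to0}\delta(D_tT_f)\le n_\varepsilon$. ∎

If the boxes depended only on the coordinates already revealed, $\ell_f(\pi)$ would act as a code length. They also depend on $R(f)$. We therefore describe the box explicitly, but only at $O(\ln N)$ moments. When $\pi$ is random, using a slightly outdated box costs little.

**Proposition IV.2** *For all $b\in[z,1]$ and $\theta>0$,*
$$\ln M_{\rm gen}\le N\ln a(b)+2(1+\theta)\,n_\varepsilon\ln\frac1b+\Big(2+\frac{\ln N}{\ln(1+\theta)}\Big)\ln(Np).$$

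*Proof:* Let $X$ and $R$ attain $M_{\rm gen}$. Define $k_0=0$ and $k_{j+1}=k_j+1+\lfloor\theta k_j\rfloor$. Since $k_j\ge(1+\theta)^{j-1}$ for $j\ge1$, the number $J$ of indices with $k_j<N$ is at most $2+\ln N/\ln(1+\theta)$. Let $\underline k$ be the largest $k_j$ not exceeding $k$, so that $k\le(1+\theta)\underline k$. Put
$$\tilde\ell_f(\pi)=\sum_{k=0}^{N-1}c_f(\pi(k+1),I_{\underline k}).$$

We first show that, for each $\pi$,
$$\sum_{f\in S}b^{\tilde\ell_f(\pi)}\le(Np)^Ja(b)^N.\tag{4}$$
Associate with $f$ the word $(\mathcal B_0,f^{(0)},\dots,\mathcal B_{J-1},f^{(J-1)})$. Here $\mathcal B_j$ is the box attached to $f$ and $I_{k_j}$, and $f^{(j)}$ lists the letters $f_{\pi(k+1)}$ with $\underline k=k_j$. Distinct signals have distinct words.

Given $f^{(0)},\dots,f^{(j-1)}$, the box $\mathcal B_j$ is the bounding box of
$$\{x\in S:\ R(x)\le\xi,\ x_{I_{k_j}}=f_{I_{k_j}}\}$$
for some level $\xi$. As $\xi$ varies, the nonempty boxes so obtained are nested and have their vertices in $\mathcal F^N$. There are thus at most $N(p-1)+1\le Np$ of them.

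Given $\mathcal B_j=\prod_i[l_i,u_i]$, a letter $f_i$ of $f^{(j)}$ contributes the factor $b^{\mathbf 1\{l_i<f_i\}+\mathbf 1\{f_i<u_i\}}$ to $b^{\tilde\ell_f(\pi)}$. The sum of this factor over $f_i\in\mathcal F\cap[l_i,u_i]$ equals $1$ if $l_i=u_i$, and is at most $2b+(p-2)b^2$ otherwise. In both cases it is at most $a(b)$. Summing over the words, from the last block to the first, proves (4).

Now draw $\pi$ uniformly and put $\gamma_k=\mathbb E\,c_f(\pi(k+1),I_k)$. This sequence is non-increasing, because
$$\gamma_{k+1}\le\mathbb E\,c_f(\pi(k+2),I_k)=\gamma_k .$$
It is thus a non-negative combination of the sequences $\mathbf 1\{k\le m\}$. For each integer $m\ge0$, at most $(1+\theta)(m+1)$ indices $k$ satisfy $\underline k\le m$. By Proposition IV.1, every $f\in X$ therefore satisfies
$$\mathbb E\,\tilde\ell_f(\pi)=\sum_k\gamma_{\underline k}\le(1+\theta)\sum_k\gamma_k\le2(1+\theta)n_\varepsilon .$$
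Averaging (4) over $\pi$ and applying Jensen's inequality yields $|X|\,b^{2(1+\theta)n_\varepsilon}\le(Np)^Ja(b)^N$. ∎

This bound is asymptotically exact.

**Theorem IV.1** *Fix $\mathcal F$ and $\varepsilon$, and let $n\to\infty$.*

*(i) If $\ln^2N=o(n)$, then $\limsup n^{-1}\log_2M_{\rm gen}\le C_p$. If moreover $\limsup n/N\le1-z$, then $n^{-1}\log_2M_{\rm gen}\to C_p$.*

*(ii) If $n/N\to\rho\in(0,1)$, then*
$$\frac{\ln M_{\rm gen}}N\to\begin{cases}2\rho\ln(1+\sqrt{p-1}),&\rho\le1-z,\\[2pt] H(2\rho-1)+(2\rho-1)\ln(p-2)+(2-2\rho)\ln2,&1-z<\rho<1-\frac1p,\\[2pt] \ln p,&\rho\ge1-\frac1p.\end{cases}$$

*These limits are attained by the transform-based method, applied to some of the coordinates while the others are frozen.*

*Proof:* For $b\in[z,1]$, give probability $b/a(b)$ to each extreme letter and $b^2/a(b)$ to each interior letter. The interior letters have total mass $\beta=(p-2)b^2/a(b)$. Put
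$$r(b)=\frac{1+\beta}2=1-\frac b{a(b)}.$$
The function $r$ is continuous, with $r(z)=1-z$ and $r(1)=1-1/p$. The entropy of this law is
$$\Phi(b)=\ln a(b)+2r(b)\ln(1/b).$$

Fix $\eta\in(0,1)$, and let $m=\min\{N,\lfloor(1-\eta)n/r(b)\rfloor\}$ and $k=\lfloor\beta m\rfloor$. Let $X$ consist of the signals that have exactly $k$ interior letters among their first $m$ coordinates and equal $\alpha_1$ on the other coordinates. Let $R$ be the function (1) of the first $m$ coordinates when the others equal $\alpha_1$, and $+\infty$ otherwise.

We have $(m+k)/2\le(1-\eta)n$. By Lemma A.1 of Appendix A, each $f\in X$ is recovered with probability tending to $1$, uniformly over $f$ and over generic matrices. Hence, for large $n$ and with $0^0=1$, Stirling's formula gives
$$\ln M_{\rm gen}\ge\ln\Big[\binom mk(p-2)^k2^{m-k}\Big]=m\,\Phi(b)+o(m).\tag{5}$$

For (i), take $b=z$. Proposition IV.2 gives $\ln M_{\rm gen}\le2(1+\theta)n\ln(1/z)+o(n)$. If $\limsup n/N\le r(z)$, then $m\sim(1-\eta)n/r(z)$, and (5) gives $\ln M_{\rm gen}\ge2(1-\eta)n\ln(1/z)+o(n)$. Letting $\theta,\eta\to0$ proves (i) and the first case of (ii).

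In the second case of (ii), choose $b$ with $r(b)=\rho$. Proposition IV.2 and (5) show in the same way that the limit is $\Phi(b)$. This is the stated expression, since $\beta=2\rho-1$.

In the third case, take $b=1$. Then $\liminf m/N\ge1-\eta$ and $\Phi(1)=\ln p$, while $M_{\rm gen}\le p^N$ trivially. ∎

### B. Gaussian matrices

The converse above uses columns with very unequal gains, so it says nothing about a design tailored to Gaussian matrices. For these, the competitors of $f$ may lie at about $\ln N$ different distance scales, and treating each scale separately would lose that factor. We use the finiteness of the alphabet to combine all scales into one element of $T_f$.

For a letter $\alpha$, let $0=d_0<d_1<\dots<d_m$ be the distinct distances from $\alpha$ to the letters of $\mathcal F$. Define
$$\lambda=\max_{\alpha\in\mathcal F}\ 2\sum_{j=1}^m\frac{d_j-d_{j-1}}{d_j+d_{j-1}},\qquad \kappa=\frac{\alpha_p-\alpha_1}{\min_j(\alpha_{j+1}-\alpha_j)}.$$
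Each fraction in the sum is at most $1$, and $2(y-x)/(y+x)\le\ln(y/x)$ for $0<x<y$. Hence
$$\lambda\le\min\{2(p-1),\ 2+\ln\kappa\}.\tag{6}$$
For equally spaced letters, $\kappa=p-1$ and $\lambda=2\big(1+\frac13+\dots+\frac1{2p-3}\big)$.

For $f\in S$, $g\in\mathbb R^N$ and $s\ge0$, put
$$V_f(g,s)=\max_{x\in S_f}\Big(\langle g,x-f\rangle-\frac s2\|x-f\|^2\Big).$$
Zadik [13] and Pathak and Zhivotovskiy [14] use functions of this kind, and their derivative in $s$, to express the Gaussian width as an integrated estimation error. We need a different integral, which we compare with the projection onto $T_f$.

**Proposition IV.3** *For every $f\in S$ and $g\in\mathbb R^N$,*
$$2\int_0^\infty V_f(g,s)\,ds\le\lambda\|\Pi_{T_f}g\|^2 .$$

*Proof:* The function $V=V_f(g,\cdot)$ is a maximum of finitely many affine functions. We can choose a maximizer $f+v(s)$ with $v$ piecewise constant and zero for large $s$. Then $V'=-\|v\|^2/2$ outside a finite set. Integration by parts gives
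$$\mathcal E:=2\int_0^\infty V(s)\,ds=\int_0^\infty s\|v(s)\|^2ds .$$
The vector $w=\int_0^\infty v(s)\,ds$ belongs to $T_f$, and
$$\langle g,w\rangle=\int_0^\infty\Big(V(s)+\frac s2\|v(s)\|^2\Big)ds=\mathcal E .$$
Each $|v_i(s)|$ is the distance from $f_i$ to a letter. Applying Lemma B.1 of Appendix B to every coordinate yields $\|w\|^2\le\lambda\mathcal E$. Since $g-\Pi_{T_f}g$ lies in the polar cone of $T_f$,
$$\mathcal E\le\langle\Pi_{T_f}g,w\rangle\le\|\Pi_{T_f}g\|\sqrt{\lambda\mathcal E},$$
which proves the claim. ∎

The next result says that the numbers $\lambda\delta(T_f)$ behave like the lengths of a prefix code.

**Theorem IV.2**

*a) If $R$ is constant on $S$, in particular if $R$ is the indicator function of a convex set, then*
$$\sum_{f\in S}e^{-\lambda\delta(T_f)}\le1 .$$

*b) For every convex $R$ and every $\theta\in(0,1/10]$,*
$$\sum_{f\in S}e^{-(1+6\theta)\lambda\delta(T_f)}\le\exp\Big(\frac2\theta\ln^2\frac{2N\kappa}\theta\Big).$$

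*Proof:* We observe $f$ through an auxiliary Gaussian channel. As in Duncan's formula [15], we bound a Kullback–Leibler divergence by the accumulated squared error of an estimator.

*Step 1: the channel.* A dilation changes neither the cones nor $\lambda$ and $\kappa$. We may thus assume that the smallest gap of $\mathcal F$ is $1$ and that its diameter is $\kappa$. Fix $\theta\in(0,1/10]$ and put
$$q=e^\theta,\quad L=\ln\frac{2N\kappa}\theta,\quad K=\Big\lceil\frac L\theta\Big\rceil,\quad s_k=q^{k-1}\sqrt{\frac\theta{N\kappa^2}},\quad \tau_k=s_{k+1}^2-s_k^2 .$$
Let $W$ be a standard Brownian motion in $\mathbb R^N$. For $f\in S$, let $P_f$ be the law of the sequence
$$Y_k=s_k^2f+W(s_k^2),\qquad1\le k\le K+1 .$$
Under $P_f$, the vector $g_k=Y_k/s_k-s_kf$ is standard normal. Given the past, $Y_{k+1}-Y_k$ has law $\mathcal N(\tau_kf,\tau_kI)$.

*Step 2: a reference law.* We would like to estimate $f$ by the nearest point of $S_f$, but this set depends on $f$. We use instead a list of candidates that serves all sublevel sets at once. This device is suggested by the smoothed analysis of Pareto optima [16].

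Fix $x_*\in S$. For each integer $j\ge0$, let $x_{k,j}$ minimize $R$ over
$$\{x\in S:\|Y_k/s_k-s_kx\|^2<j+1\},\tag{7}$$
with ties broken in a fixed order. Put $x_{k,j}=x_*$ if the set is empty. Let $\omega_j=\frac1{N+1}\big(\frac N{N+1}\big)^j$, so that $\sum_j\omega_j=1$.

Define a law $Q$, which does not depend on $f$, as follows. The vector $Y_1$ has law $\mathcal N(s_1^2x_*,s_1^2I)$. Given the past, $Y_{k+1}-Y_k$ has law $\sum_j\omega_j\,\mathcal N(\tau_kx_{k,j},\tau_kI)$.

*Step 3: the divergence.* Fix $f\in S$ and work under $P_f$. Put
$$j_k=\Big\lfloor\min_{x\in S_f}\|Y_k/s_k-s_kx\|^2\Big\rfloor,\qquad v_k=x_{k,j_k}-f .$$
Since $f\in S_f$, we have $j_k\le\|g_k\|^2$. Hence $\mathbb E\ln(1/\omega_{j_k})\le1+\ln(N+1)$.

The divergence between the two laws of $Y_1$ is $s_1^2\|f-x_*\|^2/2\le\theta/2$. Apply the chain rule, and bound each mixture density from below by its term of index $j_k$. This gives
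$$\mathrm{KL}(P_f\|Q)\le\frac\theta2+K\big(1+\ln(N+1)\big)+\sum_{k=1}^K\frac{\tau_k}2\,\mathbb E\|v_k\|^2.\tag{8}$$

For $j=j_k$, the set (7) meets $S_f$, so $x_{k,j_k}\in S_f$. Moreover,
$$\|Y_k/s_k-s_kx\|^2=\|g_k\|^2-2s_k\Big(\langle g_k,x-f\rangle-\frac{s_k}2\|x-f\|^2\Big),$$
and $x_{k,j_k}$ minimizes the left-hand side over $S_f$ to within $1$. Using this point as a competitor at $s_{k-1}$, we obtain
$$V_f(g_k,s_{k-1})\ge V_f(g_k,s_k)-\frac1{2s_k}+\frac{s_k-s_{k-1}}2\|v_k\|^2.\tag{9}$$

Let $\bar V(s)=\mathbb E\,V_f(g,s)$, which is non-negative and non-increasing. Note that
$$\frac{\tau_k}{s_k-s_{k-1}}=q(q+1)s_k\le2q^2s_k=2q^3s_{k-1}.$$
Inequality (9) therefore yields
$$\frac{\tau_k}2\,\mathbb E\|v_k\|^2\le2q^3s_{k-1}\big(\bar V(s_{k-1})-\bar V(s_k)\big)+q^2 .$$
The rectangles $[0,s_{k-1}]\times(\bar V(s_k),\bar V(s_{k-1})]$ are disjoint and lie under the graph of $\bar V$. By Proposition IV.3, their total area is at most $\lambda\delta(T_f)/2$. Since $q^2+1+\ln(N+1)\le\ln(20N)\le L$, inequality (8) becomes
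$$\mathrm{KL}(P_f\|Q)\le q^3\lambda\,\delta(T_f)+\frac\theta2+KL.\tag{10}$$

If $R$ is constant on $S$, then $S_f=S$ for all $f$ and no list is needed. In the definition of $Q$, we replace each mixture by $\mathcal N(\tau_kx,\tau_kI)$, where $x$ is a nearest point of $S$ to $Y_k/s_k^2$. The middle term of (8) and the term $1/(2s_k)$ in (9) disappear. Thus (10) holds without the term $KL$.

*Step 4: conclusion.* The events $\Omega_f=\{\|Y_{K+1}/s_{K+1}^2-f\|<1/2\}$ are disjoint. Since $s_{K+1}^2\ge4N/\theta$, Markov's inequality gives $P_f(\Omega_f)\ge1-\theta$. By data processing,
$$\mathrm{KL}(P_f\|Q)\ge(1-\theta)\ln\frac1{Q(\Omega_f)}-H(\theta).$$
As $\sum_fQ(\Omega_f)\le1$, it follows that
$$\sum_{f\in S}\exp\Big(-\frac{\mathrm{KL}(P_f\|Q)+H(\theta)}{1-\theta}\Big)\le1.$$

For a), insert (10) without $KL$ and let $\theta\to0$. For b), insert (10) and use the following bounds, valid since $\theta\le1/10$ and $L\ge\ln20$:
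$$\frac{e^{3\theta}}{1-\theta}\le1+6\theta,\qquad\frac{\theta/2+H(\theta)+KL}{1-\theta}\le\frac{L^2/\theta+2L}{0.9}\le\frac{2L^2}\theta.\qquad∎$$

**Theorem IV.3** *For every alphabet, all $1\le n<N$ and all $\theta\in(0,1/10]$,*
$$\ln M_{\rm G}\le(1+6\theta)\,\lambda\,n_\varepsilon+\frac2\theta\ln^2\frac{2N\kappa}\theta.\tag{11}$$
*Consequently, if $\mathcal F$ and $\varepsilon$ are fixed, $n\to\infty$ and $\ln^2N=o(n)$, then*
$$\limsup\frac{\log_2M_{\rm G}}n\le\frac\lambda{\ln2}.$$
*For equally spaced letters, the right-hand side is less than $C_p+2.89$.*

*Proof:* By (2) and Proposition III.1, every signal recovered with probability at least $\varepsilon$ has $\delta(T_f)\le n_\varepsilon$. Theorem IV.2 b) then gives (11). To obtain the limit, divide by $n$, let $n\to\infty$, and then let $\theta\to0$. For equally spaced letters, (6) gives $\lambda/\ln2\le\log_2(p-1)+2/\ln2$. Finally, $\log_2(p-1)<C_p$ and $2/\ln 2<2.89$. ∎

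## V. DISCUSSION

1) The table compares the rates, in bits per measurement. Its last row assumes equally spaced letters.

| $p$ | 2 | 4 | 6 | 16 |
|---|---|---|---|---|
| Transform-based method, uniform signals | 2 | 2.67 | 3.10 | 4.27 |
| Optimum $C_p$ for generic matrices | 2 | 2.90 | 3.39 | 4.57 |
| Upper bound for Gaussian matrices | 2.89 | 4.43 | 5.16 | 6.74 |

For $p=2$, the value $2$ is Cover's capacity of a linear threshold unit [17]. Theorem IV.1 shows that no code and no convex objective improve on it for all generic matrices. For $p>2$, uniform signalling is suboptimal. The optimum uses each extreme letter with frequency $z$ and each interior letter with frequency $z^2$.

2) Inequality (11) applies to every structured family $X\subset\{0,1\}^N$, with $\lambda=2$. Suppose that $\ln|X|/\ln^2N\to\infty$. Then any program $(P_R)$ that recovers each element of $X$ with a fixed positive probability needs
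$$n\ge\big(\tfrac12-o(1)\big)\ln|X|$$
Gaussian measurements. When the convex hull of $X$ is vertex-transitive, $O(\ln|X|)$ measurements suffice [10], so that bound has the optimal order. As another example, binary signals with $k$ jumps require $(\frac12-o(1))\ln\binom{N-1}k$ measurements under the same growth condition, whatever the convex objective.

3) It is essential that $R$ be chosen before $A$. For $p=2$, let $R$ be the largest convex function that agrees with $\|Ax\|^2$ on $\mathcal F^N$. By strict convexity of the squared norm, it recovers every signal as soon as $A$ is injective on $\mathcal F^N$, and one Gaussian measurement suffices. Accordingly, our bounds do not cover relaxations in which $A$ enters otherwise than through the constraint $Ax=y$.

## VI. CONCLUSION

When $\ln^2N=o(n)$, a convex objective fixed in advance extracts a bounded number of bits from each noiseless random measurement of a finite alphabet signal. For designs valid for all generic matrices, the optimum is $2\log_2(1+\sqrt{p-1})$, and the transform-based method of [1] attains it. For Gaussian matrices and equally spaced letters, no design gains as much as $2.89$ further bits per measurement.

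We have not determined whether Gaussian matrices allow any gain at all. A first step would be to decide whether Theorem IV.2 a) holds with $2\ln(1+\sqrt{p-1})$ in place of $\lambda$. The box $[\alpha_1,\alpha_p]^N$ would then give equality.

## APPENDIX A
## RECOVERY BY THE TRANSFORM-BASED METHOD

The following fact is known [3]. We recall its proof for completeness.

**Lemma A.1** *Let $A'$ consist of $m$ given columns of a generic $n\times N$ matrix, and let $f\in\mathcal F^m$ have $k$ interior letters. Suppose that $(m+k)/2\le(1-\eta)n$ and $\eta n\ge1$. Then $f$ is the only solution of $A'x=A'f$ in $[\alpha_1,\alpha_p]^m$ with probability at least $1-2/(\eta^2n)$.*

*Proof:* If $m\le n$, then $A'$ is almost surely injective. Assume $m>n$, and note that $k<n$.

Condition on the $k$ columns that carry interior letters, which are almost surely linearly independent. Project the other columns onto the orthogonal complement of their span, and change the sign of those that carry $\alpha_p$. We obtain $m-k$ independent symmetric vectors in a space of dimension $n-k$, any $n-k$ of which are almost surely linearly independent.

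A second solution exists exactly when some nontrivial non-negative combination of these vectors vanishes. By Gordan's alternative, uniqueness thus means that they lie in an open half-space. By Wendel's theorem [4], this has probability $\mathbb P(U\le n-k-1)$, where $U$ is binomial with parameters $m-k-1$ and $1/2$. We have $n-k-1-\mathbb EU\ge\eta n-\frac12\ge\eta n/2$ and $\operatorname{Var}U\le n/2$. Chebyshev's inequality completes the proof. ∎

## APPENDIX B
## AN INEQUALITY FOR FINITE-VALUED FUNCTIONS

**Lemma B.1** *Let $\varphi$ be a measurable function with bounded support on $[0,\infty)$, whose values lie in $\{0=d_0<d_1<\dots<d_m\}$. Then*
$$\Big(\int_0^\infty\varphi(s)\,ds\Big)^2\le\Big(2\sum_{j=1}^m\frac{d_j-d_{j-1}}{d_j+d_{j-1}}\Big)\int_0^\infty s\,\varphi(s)^2\,ds .$$

*Proof:* Let $\mu_j$ be the Lebesgue measure of $\{\varphi\ge d_j\}$. The integral of $s$ over this set is at least $\mu_j^2/2$. Therefore
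$$\int_0^\infty\varphi\,ds=\sum_j(d_j-d_{j-1})\mu_j,\qquad\int_0^\infty s\varphi^2\,ds\ge\frac12\sum_j(d_j^2-d_{j-1}^2)\mu_j^2 .$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_j(d_j-d_{j-1})\mu_j\Big)^2\le\Big(\sum_j\frac{d_j-d_{j-1}}{d_j+d_{j-1}}\Big)\sum_j(d_j^2-d_{j-1}^2)\mu_j^2 ,$$
and the result follows. ∎
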